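# An L¹-dense set of smooth densities on which k-site Lloyd iteration almost never converges, for each k ≥ 2 and each dimension n ≥ 2

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix a dimension $n\ge2$ and an integer $K\ge2$. We show that every probability density on the Euclidean ball is an $L^1$ limit of smooth, strictly positive densities on which exact population Lloyd iteration almost never converges. For each of these densities and each number of sites from $2$ to $K$, almost every orbit accumulates on an arc of local minimizers of the quantization energy. In particular, the iterates fail to converge with probability one under $k$-means++ seeding. The proof flattens every local minimum of a generic energy into a two-dimensional plateau and builds infinitely many obstacles on it. A separate perturbation keeps orbits from converging to saddles. The theorem fails in dimension one, and it fails for approximation in the uniform norm.

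## 1 The question and the main theorem

Let $B$ be the closed unit ball of $\mathbb R^n$, and let $\rho$ be a positive density on $B$. Write $Y_k$ for the set of $k$-tuples of distinct interior points of $B$. A configuration $y\in Y_k$ divides $B$ into closed Voronoi cells $V_i(y)$. Population Lloyd iteration $y^{t+1}=T(y^t)$ replaces each site by the $\rho$-centroid of its cell. It maps $Y_k$ to itself and never increases the energy

$$E(y)=\frac12\int_B\min_i|x-y_i|^2\,\rho(x)\,dx .$$

The *cluster set* of an orbit is its set of subsequential limits. In practice the algorithm is started at random, usually with more than two sites and often in the plane. We ask whether smoothness of the source and randomness of the start together ensure convergence.

**Theorem 1 (Dense almost-everywhere nonconvergence).** *Fix integers $n\ge2$ and $K\ge2$, an exponent $1\le r<\infty$ and $\varepsilon>0$. Let $\rho_0\in L^r(B)$ be a probability density. For each $k\in\{2,\dots,K\}$ let $\lambda_k$ be a finite Borel measure on $Y_k$.*

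*There is a probability density $\rho$, of class $C^\infty$ and strictly positive on $B$, with $\|\rho-\rho_0\|_{L^r}<\varepsilon$ and the following property. For every $k\in\{2,\dots,K\}$ and $\lambda_k$-almost every start, the Lloyd orbit does not converge. Its cluster set is a smooth arc of positive length consisting of local minimizers of $E$.*

Take $\lambda_k$ to be Lebesgue measure plus summable atoms at all rational configurations. The iteration then fails to converge from almost every start and from every rational start. Independent sampling from $\rho$ and $k$-means++ seeding [3] both have absolutely continuous laws, so both give nonconvergence with probability one. Forgetting the labels is finite-to-one, so the unordered configurations do not converge either. By truncation and scaling, every absolutely continuous law on $\mathbb R^n$ is a total-variation limit of such sources on larger balls.

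The density depends on the finite bound $K$, and the arcs may be short. We make no claim about log-concave sources or the equal-mass variant of the algorithm.

### Relation to earlier results

Du, Emelianenko and Ju [5, Sec. 5] raise the question of global convergence for general smooth densities. Emelianenko, Ju and Rand [7] prove that orbits on bounded convex domains stay nondegenerate and approach the fixed-point set, and they ask when there is a single limit. One sufficient condition is that the fixed points be isolated [5, 15]. Portales, Cazelles and Pauwels [17, Thm. 2.3] remove that condition for globally subanalytic densities with compact convex support. Their class contains the positive polynomial densities on $B$. Thus convergence from every start and nonconvergence from almost every start each hold on an $L^1$-dense set of smooth densities.

The closest earlier work, and our starting point, is the manuscript [14]. For $n\ge3$ it constructs a nonconvergent two-site orbit from one antipodal start. Its sources are nearly rotation invariant, and they include the uniform law on a smooth convex body. Under mild regularity, it also proves that antipodal orbits of symmetric planar laws converge. It does not decide the general planar case, the case of more sites, or the behavior of a random start. Theorem 1 settles these three cases together for smooth densities, near any source.

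From [14] we take the idea of designing the energy first and recovering a source by an integral transform. Flat functions with nonconvergent descent trajectories are classical; see [1]. Our length estimate is the Łojasiewicz–Kurdyka argument [1, 11]. The induction that preserves finite pieces of orbits is in the spirit of Anosov and Katok [2].

**How the construction works.** An almost-everywhere statement requires control of every local minimum, with no symmetry to help. Mass placed on a Voronoi face lowers the Hessian of $E$. In a ball, each site sees two points of its faces at a right angle, and masses at those points create two neutral directions at once. Sections 2 and 3 use this to flatten each local minimum without creating others.

The usual proof that random starts avoid saddles needs a local diffeomorphism [12], which $T$ need not be. Section 4 randomizes the density instead, as in the theory of prevalence [9]. Section 5 shrinks each plateau to an arc through a sequence of obstacles. Each obstacle forces most orbits to move a fixed distance.

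## 2 Fixed points in general position

From now on a *density* is a positive $C^\infty$ function on $B$. Multiplying it by a constant does not change $T$, so we normalize only at the end.

A *face* is a set $F_{ij}=V_i\cap V_j$ of dimension $n-1$. The *skeleton* $\Sigma(y)$ is the union of the faces. A point of the skeleton is *regular* if it is interior to $B$ and has exactly two nearest sites. For $x$ on the bisector of $y_i$ and $y_j$, with $i<j$, let $\ell_x\in(\mathbb R^n)^k$ have $x-y_i$ in slot $i$, $y_j-x$ in slot $j$, and zero elsewhere. Let $\mu_i$ be the mass of $V_i$ and put $M=\operatorname{diag}(\mu_iI)$. The classical formulas [6, 13, 16] are

$$\nabla E=M(y-Ty),\qquad E(y)-E(Ty)\ge\tfrac12\langle M(y-Ty),\,y-Ty\rangle, \tag{1}$$

$$H:=D^2E=M-\sum_{i<j}\frac1{|y_i-y_j|}\int_{F_{ij}}\ell_x\otimes\ell_x\,\rho\,dS. \tag{2}$$

The derivatives of the cell masses are similar face integrals. These integrals are locally Lipschitz in $y$, because a bisector of $y_i$ meets $\partial B$ and the other bisectors of $y_i$ transversally or not at all. Hence $DT$ is locally Lipschitz.

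At a fixed point, $DT=I-M^{-1}H$ is self-adjoint and nonnegative for the inner product defined by $M$. A fixed point with invertible $H$ is a *sink* if $H\succ0$ and a *saddle* otherwise. In both cases it is hyperbolic.

Changing $\rho$ by $\nu$ changes $\nabla E$ by at most $2\|\nu\|_{L^1}$. It changes $H$ by $O(\|\nu\|_\infty)$ on compact subsets of $Y_k$. The next lemma is a version of the nondegeneracy theorem of [7] in which the density may vary.

**Lemma 2 (No collapse).** *Let $\rho_m\to\rho$ in $L^1$ be densities with energies $E_m$ and $E$. Suppose that $y^{(m)}\in Y_k$ tends to $y\in B^k$ and $\nabla E_m(y^{(m)})\to0$. Then $y\in Y_k$ and $Ty=y$.*

*Proof.* Along a subsequence, each cell $V_i(y^{(m)})$ has a convex Hausdorff limit $C_i$, and the indicators converge almost everywhere. Let $x_0$ be one of the limiting sites. The sets $C_i$ with $y_i=x_0$ cover a neighborhood of $x_0$ in $B$, so one of them has positive volume. For that set, $\int_{C_i}(x-x_0)\rho=0$. Thus $x_0$ is its centroid and is interior to it. A fixed ball about $x_0$ then lies in $V_i(y^{(m)})$ for large $m$. So $x_0$ is interior to $B$, and no other site tends to $x_0$. Finally $\nabla E(y)=0$ by continuity. □

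It follows that the fixed-point set is compact. Any neighborhood of it contains the fixed points of all densities sufficiently close in $L^1$. Along an orbit, (1) gives $\nabla E(y^t)\to0$. The orbit therefore stays in a compact subset of $Y_k$, and its steps tend to zero. So its cluster set is a compact connected set of fixed points.

A *balanced bump* is a smooth function $\nu$, supported in a closed ball $D\subset\operatorname{int}B$, with $\int\nu=0$ and $\int x\nu=0$. We use two properties of such functions.

- If $D$ misses $\Sigma(y)$, adding $\nu$ to $\rho$ leaves $T(y)$ unchanged. It changes $E(y)$ by the constant $\frac12\int|x|^2\nu$.
- If the interior of $D$ meets the bisector of $y_i$ and $y_j$, the mass and first moment of $\nu$ on the side of $y_i$ can be prescribed freely. We call this pair the *transfer*. When $D\subset V_i\cup V_j$, the transfer $(1,x)$ changes $\nabla E(y)$ by $-\ell_x$.

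Let $E^{\rm unif}$ be the energy of the constant density $1$. It is the volume of a bounded semialgebraic set depending semialgebraically on $y$. By Comte, Lion and Rolin [4], such a volume is a polynomial in globally subanalytic functions and their logarithms. So $E^{\rm unif}$ is analytic outside a closed null set $Z_k\subset Y_k$. We enlarge $Z_k$ by a closed semialgebraic null set so that, outside it, the list of pairs $(i,j)$ defining faces is locally constant.

**Lemma 3 (General position).** *Every density is a uniform limit of densities with the following properties for $2\le k\le K$.*

*(i) There are finitely many fixed points. Each lies outside $Z_k$ and has invertible Hessian.*

*(ii) For each fixed point and any faces $F,F'$ of it, possibly equal, the function $\langle\ell_x,H^{-1}\ell_{x'}\rangle$ does not vanish identically on $F\times F'$.*

*(iii) No hyperplane carries faces of two fixed points that differ as unordered sets, whether or not they have the same number of sites.*

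*Proof.* (i) Cover the fixed-point sets by finitely many open sets $O_m$, so small that for each $i$ some ball lies inside $V_i(y)$ for all $y\in O_m$. Functions of mass zero in these balls translate $\nabla E$ on $O_m$ by an arbitrary constant vector. Add one such $nk$-parameter family for each $m$.

Fix the parameters of all families except the $m$th. Sard's theorem holds for $C^1$ maps between spaces of equal dimension, and such maps send null sets to null sets. So for almost every value of the $m$th parameter, the critical points in $O_m$ are nondegenerate and avoid $Z_k$. Fubini's theorem and Lemma 2 now give (i) for almost all small parameters.

Property (i) is open in the uniform norm, and the fixed points then move continuously. Properties (ii) and (iii) consist of finitely many open conditions, which we arrange one at a time.

(ii) Take a shortest chain of faces $F=F_0,\dots,F_l=F'$ in which consecutive faces bound a common cell. Choose regular points $x_m\in F_m$ and write $\ell_m=\ell_{x_m}$. If $V_i$ is the common cell, then

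$$\langle\ell_m,M^{-1}\ell_{m+1}\rangle=\pm(x_m-y_i)\cdot(x_{m+1}-y_i)/\mu_i .$$

We can make all these numbers nonzero, since the vectors from $y_i$ to an open piece of one of its faces span $\mathbb R^n$. By minimality, $\langle\ell_m,M^{-1}\ell_{m'}\rangle=0$ when $|m-m'|\ge2$.

Put $H_\tau=M-\tau\sum_{0<m<l}\ell_m\otimes\ell_m$. For $l\ge1$, the coefficient of $\tau^{l-1}$ in $\langle\ell_0,H_\tau^{-1}\ell_l\rangle$ is the product of the nonzero numbers above. For $l=0$ the value is positive. Hence the rational function $H\mapsto\langle\ell_0,H^{-1}\ell_l\rangle$ is nonzero on a dense subset of

$$\mathcal H=M+\operatorname{span}\{\ell_x\otimes\ell_x:\ x\text{ regular}\}.$$

Perturb $\rho$ near regular points and restore the mass and first moment of each cell in its interior. This preserves the fixed point and $M$. By (2), it moves $H$ through a neighborhood in $\mathcal H$.

(iii) Let $y,y'$ be fixed points that differ as sets. Their skeletons differ, since the cells determine the centroids. After exchanging their roles, a face $F'$ of $y$ has a regular point outside $\Sigma(y')$. A balanced bump near that point leaves $y'$ fixed. If its transfer is $(1,x')$ with $x'\in F'$, it moves $y$ with velocity $H^{-1}\ell_{x'}$. By (ii), we can choose $x'$ so that the hyperplane of any given face of $y$ moves with nonzero velocity. This destroys any given coincidence. □

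## 3 From a local minimum to a plateau

Fix a density $\rho$ as in Lemma 3. Relabeling preserves $E$ and commutes with $T$, so we work with one labeling of each fixed point. A regular point of the skeleton of a fixed point is *private* if it lies on the skeleton of no other fixed point. By (iii), private points are relatively open and dense in every face.

**Lemma 4 (Two neutral directions).** *Let $y^*$ be a sink. After relabeling, there are private points $p,q\in F_{12}$ and a private point $p'$ on a face of $V_1$ with the following property. For every sufficiently small $\kappa>0$, there is a smooth function $\alpha\ge0$ on the faces, supported as close to $\{p,p'\}$ as we wish, such that*

$$H_0=M-\sum_{i<j}\frac1{|y_i^*-y_j^*|}\int_{F_{ij}}\ell_x\otimes\ell_x\,(\kappa+\alpha)\,dS$$

*is positive semidefinite with a two-dimensional kernel. The functionals $\langle\ell_p,\cdot\rangle$ and $\langle\ell_q,\cdot\rangle$ are independent on that kernel.*

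*Proof.* We drop the star. Let $c=(y_1+y_2)/2$. Let $x_\pm$ be the endpoints of a chord of $B$ through $c$ in the bisector of $y_1$ and $y_2$. The intersecting chords theorem gives

$$(x_+-y_1)\cdot(x_--y_1)=|c-y_1|^2-(1-|c|^2)=\tfrac12(|y_1|^2+|y_2|^2)-1<0 .$$

So there are two orthogonal rays from $y_1$ that meet this bisector inside $\operatorname{int}B$. Such pairs form an open subset of the manifold of orthonormal pairs. Each of these rays leaves $V_1$ through a face, and the exit point is private for an open dense set of directions. Both projections from orthonormal pairs to the sphere are open maps. We can therefore choose private exit points $p,p'$ with

$$(p-y_1)\cdot(p'-y_1)=0 .$$

Relabel the other sites so that $p\in F_{12}$. For $x\in F_{12}$ and $x'$ on the face containing $p'$, the number $\langle\ell_x,M^{-1}\ell_{x'}\rangle$ is a positive constant times $(x-y_1)\cdot(x'-y_1)$. The constant is $1/\mu_1$ if the two faces differ, and $1/\mu_1+1/\mu_2$ if they coincide. Neither face hyperplane contains $y_1$. So this function has a nonzero derivative at $(p,p')$ in each variable separately. Choose a private $q\in F_{12}$ with $\langle\ell_q,M^{-1}\ell_{p'}\rangle\ne0$.

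Let $f$ be the normalization of $M^{-1/2}\ell_p$. Let $f'_\tau$ be that of $M^{-1/2}\ell_{p'(\tau)}$, where $p'(\tau)$ moves through $p'$ in its face and $\frac d{d\tau}\langle f,f'_\tau\rangle\ne0$ at $\tau=0$. Consider

$$I-c_1\,f\otimes f-c_2\,f'_\tau\otimes f'_\tau .$$

At $(c_1,c_2,\tau)=(1,1,0)$ this is the orthogonal projection with kernel $\operatorname{span}(f,f'_0)$. A nearby symmetric matrix is positive semidefinite with two-dimensional kernel exactly when its $2\times2$ Schur complement on this plane vanishes. The derivatives of that complement in $c_1,c_2,\tau$ span the symmetric $2\times2$ matrices.

Now mollify the two point masses within their faces and subtract the term containing $\kappa$. This is a $C^1$-small change of the three-parameter family. The inverse function theorem gives a nearby zero of the Schur complement, with $c_1,c_2>0$. The kernel of the resulting $H_0$ is close to $\operatorname{span}(M^{-1}\ell_p,M^{-1}\ell_{p'})$. The two functionals are independent on that plane by the choice of $q$. □

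Use Euclidean coordinates $x=(x',x_n)$ centered at $p$, with $e_n$ in the direction of $y_2^*-y_1^*$. For $y$ near $y^*$ put

$$d=|y_2-y_1|,\qquad u=(y_2-y_1)/d .$$

The bisector of $y_1,y_2$ is a graph $x_n=h(x')=z+h'\cdot x'$. We regard $h=(z,h')\in\mathbb R^n$ as an analytic function of $y$. At $y^*$ the gradient of $h(x')$ is $\ell_{(x',0)}/d$, so $h$ is a submersion.

Let $s=s(y)$ be the signed distance of $q$ from the bisector, positive on the side of $y_2$. Its gradient at $y^*$ is $-\ell_q/d$. The signed distance of $p+be_n$ is $u_n(b-z)$.

The face hyperplanes of all fixed points cut $B$ into finitely many open chambers. Fix a small closed ball in each chamber. For a smooth $\nu$, let $\nu^\flat$ be $\nu$ plus a correction in these balls that makes the mass and first moment vanish on every chamber. We choose the correction linearly, so it is $O(\|\nu\|_{L^1})$ uniformly. Adding $\nu^\flat$ preserves every fixed point and its cell masses.

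Suppose that $\nu$ is supported near $p$. Near the other fixed points, adding $\nu^\flat$ changes $E$ only by a constant. Near $y^*$, a nonconstant change comes only from the points that switch between $V_1$ and $V_2$. Since $\frac12(|x-y_1|^2-|x-y_2|^2)=du_n(x_n-h(x'))$, the change is

$$\text{const}-du_n\Psi_\nu(h),\qquad \Psi_\nu(h)=\int\!\!\int_0^{h(x')}\big(h(x')-\xi\big)\,\nu(x',\xi)\,d\xi\,dx'. \tag{3}$$

The same formula holds near $p'$, with the quantities belonging to its face.

**Lemma 5 (Realizing changes of the energy).**

*(a) Let $g$ be analytic near $0\in\mathbb R^n$, with $g(h)=O(|h|^3)$. There are smooth $\nu$, supported near $p$ and of arbitrarily small uniform norm, such that $\Psi_\nu=g$ near $0$.*

*(b) There are a neighborhood $O$ of $y^*$ and a number $r_0>0$ with the following property. Let $\Phi(\xi,s)$ be smooth and polynomial in $s$, with $\Phi(-\xi,-s)=\Phi(\xi,s)$. For $|b|\le r_0$, some balanced bump changes $E$ on $O$ by $\text{const}+d\,\Phi(u_n(b-z),s)$. Likewise one can add $d\,W(s)$ for any smooth even $W$. The bumps lie in fixed balls that miss the skeletons of all other fixed points.*

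*Proof.* (a) Write $g=\sum_{m\ge3}g_m$, where $g_m$ is homogeneous of degree $m$ with coefficients bounded by $C^m$. Fix a cutoff $\chi(x')\ge0$ of small support, equal to $1$ on a cube. We seek polynomials $\pi_m$ of degree at most $m$ with

$$\int\chi(x')\,\pi_m(x')\,(z+h'\cdot x')^m\,dx'=m(m-1)\,g_m(h).$$

This prescribes the moments of $\chi\pi_m$ up to order $m$, with values bounded by $C^m$. Expansion in Legendre polynomials on the cube shows that the Gram matrix of these monomials in $L^2(\chi\,dx')$ has inverse of norm at most $C^m$. So $\pi_m$ exists and has coefficients bounded by $C^m$.

The series $\sum_m\chi(x')\pi_m(x')x_n^{m-2}$ converges with all derivatives for small $|x_n|$, and its sum is $O(|x_n|)$. Cut it off outside a thin slab about $x_n=0$. The identity $\int_0^h(h-\xi)\xi^{m-2}d\xi=h^m/(m(m-1))$ gives $\Psi_\nu=g$ near $0$.

(b) Choose $r_0$ and $O$ so that, for $y\in O$, the closed balls of radius $2r_0$ about $p$ and $q$ lie in the interior of $V_1\cup V_2$ and miss the other fixed skeletons. Then reduce $r_0$ by a factor of four, keeping these balls, and shrink $O$ so that $|z|,|s|<r_0$ on it. Put $x_0=p+be_n$, and let $\xi$ be its signed distance from the bisector. Thus $|\xi|<2r_0$ on $O$.

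Let $\psi$ be smooth, even and supported in $(-4r_0,4r_0)$. By the Paley–Wiener theorem there is a smooth function $\nu_0$, radial about $x_0$ and supported within distance $4r_0$ of it, whose one-dimensional marginals about $x_0$ all equal $\psi''$. Its Fourier transform, after centering, is the radial extension of $\widehat{\psi''}$; see [8, Ch. I]. It is balanced. Adding it changes $E$ by a constant minus

$$d\int(\tau+\xi)_+\,\psi''(\tau)\,d\tau=d\,\psi(\xi).$$

Differentiate $m$ times with respect to the center, in the fixed direction $q-x_0$. This gives a balanced bump that realizes $d\,(s-\xi)^m\psi^{(m)}(\xi)$.

Now expand $\Phi$ in powers of $s-\xi$. The coefficient of the $m$th power is a smooth function of $\xi$ with the parity of $m$. On $|\xi|\le2r_0$ it equals $\psi^{(m)}$ for some $\psi$ as above. For $W$, use the center $q$ and $m=0$. □

We use one flat profile throughout:

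$$A(\xi)=\xi^2e^{-1/(\xi^2-1)}\quad(|\xi|>1),\qquad A(\xi)=0\quad(|\xi|\le1).$$

Direct differentiation gives

$$\xi A'(\xi)\ge2A(\xi),\qquad |A'|\ge A\log^2(1/A)\quad\text{where }0<A<1. \tag{4}$$

**Proposition 6 (Plateaus).** *Let $\varepsilon>0$. At each sink, the functions $z,s$ extend to smooth coordinates $(z,s,w)\in\mathbb R\times\mathbb R\times\mathbb R^{nk-2}$ centered there, with the following property. For every sufficiently small $a>0$ there are $\varepsilon_0>0$ and a density $\rho_*$, with $\|\rho_*-\rho\|_{L^r}<\varepsilon$, whose energy on each box $U=\{|z|,|s|,|w|\le3a\}$ is*

$$\text{const}+|w|^2+\varepsilon_0\,d\,\big[A(s/a)+A(u_nz/a)\big]. \tag{5}$$

*Up to relabeling, the fixed points of $\rho_*$ outside the interiors of the boxes are exactly the saddles of $\rho$. They are still saddles and still satisfy (ii).*

*Proof.* We treat all sinks at once.

*Step 1: lowering the density on the faces.* Choose one $\kappa<\min\rho$ that works in Lemma 4 for every sink, and fix the functions $\alpha$. Let $0\le\chi\le1$ be a smooth cutoff, equal to $1$ near the skeletons of the sinks and supported within distance $\theta$ of them. Put

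$$\rho_1=\rho+\big(\chi(\kappa-\rho)\big)^\flat .$$

For small $\theta$ this is a density, and it tends to $\rho$ in $L^r$ as $\theta\to0$. Write $E_1$ for its energy.

Fix small convex neighborhoods of the fixed points of $\rho$, in which all skeletons avoid the correction balls. By Lemma 2 they contain every fixed point of $\rho_1$ once $\theta$ is small.

Near a sink, $\rho_1\le\rho$ on the faces. So (2) gives $D^2E_1\succeq D^2E-o(1)I\succ0$ there, and the sink is the only critical point in its neighborhood. Near a saddle, (iii) shows that the faces meet $\operatorname{supp}\chi$ in area $o(1)$, uniformly. So $D^2E_1\to D^2E$ uniformly there. Thus $\rho_1$ has the same sinks and saddles as $\rho$, and its saddles satisfy (ii).

Near a sink, $E_1$ is $\kappa E^{\rm unif}$ plus a polynomial, because $\rho_1-\kappa$ vanishes near the skeleton. In particular $E_1$ is analytic there.

*Step 2: creating a surface of fixed points.* Near a sink $y^*$ define

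$$\widehat E=E_1-\sum\tfrac12\,du_n\int\alpha(x')\,h(x')^2\,dx'.$$

The sum has two terms, one for $p$ and one for $p'$, each written in the quantities of its own face. The function $\widehat E$ is analytic and critical at $y^*$, with Hessian $H_0$.

By Lemma 4, $H_0$ is positive definite on the tangent space to the fiber of the submersion $h$ belonging to $F_{12}$. The analytic Morse lemma with parameters gives coordinates $(h,v)$ in which

$$\frac{\widehat E-\widehat E(y^*)}{du_n}=g_2(h)+g(h)+|v|^2 .$$

Here $g_2$ is a nonnegative quadratic form of rank $n-2$, and $g=O(|h|^3)$ is analytic. Write $du_n(g_2(h)+|v|^2)=|w|^2$, where $w$ has $nk-2$ components. The kernel of $Dw(y^*)$ is $\ker H_0$. So $(z,s,w)$ are coordinates, again by Lemma 4.

Take $\nu$ from Lemma 5(a) for this $g$, and add $\nu^\flat$ to $\rho_1$. If $\nu$ is uniformly small, the sinks and saddles remain the only fixed points, and they remain nondegenerate.

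Next let $0\le\beta\le1$ be smooth, even and compactly supported, with $\beta=1$ on $[-1,1]$. At $p$ and at $p'$ add $(\alpha(x')\beta(x_n/\eta))^\flat$. These terms are $O(\eta)$ in $L^1$ and tend to zero in $L^r$. For small $\eta$ the density stays positive. Since $y^*$ was nondegenerate, every fixed point near it now lies in an open ball $|y-y^*|<C\eta$. The energy near the saddles changes only by constants, and Lemma 2 excludes fixed points elsewhere.

By (3), the energy on this ball is

$$\text{const}+|w|^2+\sum du_n\int\alpha(x')\,\omega\big(h(x')\big)\,dx', \tag{6}$$

where $\omega''(\xi)=1-\beta(\xi/\eta)$ and $\omega(0)=\omega'(0)=0$. The function $\omega$ is convex and vanishes on $[-\eta,\eta]$, so $0\le\omega(\xi)\le\xi\omega'(\xi)$.

Let $R=z\partial_z+s\partial_s+w\cdot\partial_w$. On the ball we have $R(du_n)=O(\eta)$ and $Rh(x')=h(x')+O(\eta^2)$. Only points with $|h(x')|>\eta$ contribute to the sum in (6). Hence, for small $\eta$, that sum has nonnegative derivative along $R$.

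*Step 3: adding walls.* Take $a$ so small that $U$ lies in the ball and the sum in (6) vanishes on $U$. By Lemma 5(b), add the term $\varepsilon_0d\,[A(s/a)+A(u_nz/a)]$ to the energy. By (4), its derivative along $R$ is positive wherever it is nonzero in the ball. Since $R|w|^2=2|w|^2$, every critical point in the ball has $w=0$, $|s|\le a$ and $u_n|z|\le a$. These points are interior to $U$. For small $\varepsilon_0$, no new fixed point appears outside the balls. □

We now fix $a$ small enough for Lemma 8 below and for the following conditions.

- The boxes and their relabelings are disjoint. Each box lies in its neighborhood $O$, and $2a\le r_0$.
- On each box, $u_n\ge\frac12$ and $\frac12d_*\le d\le2d_*$, where $d_*=d(y^*)$.
- The balls of Lemma 5(b) for one sink miss the skeletons of all configurations in the other boxes.
- Every face of every saddle has a regular point outside $S$, the compact union of the skeletons of all configurations in the boxes. This is possible by (iii).

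Let $\mathcal N$ be a small closed ball about $\rho_*$ in the uniform norm. By Lemma 2, we can choose it so that for each density in $\mathcal N$, the only fixed points outside the boxes are the continuations of the saddles. We also require that these keep their lists of faces, property (ii), and the last condition above. A balanced bump in a ball that misses $S$ changes the energy on the boxes only by a constant.

## 4 Leaving the saddles

Let $\lambda$ be the sum of the measures $\lambda_k$ on the disjoint union of the spaces $Y_k$.

**Lemma 7 (Saddle avoidance).** *Let $\rho$ be a density in the interior of $\mathcal N$. There are densities arbitrarily close to $\rho$ in $C^\infty$, with the same energy on the boxes up to constants, for which $\lambda$-almost no orbit converges to a saddle.*

*Proof.* Call a closed ball *available* if it has rational center and radius and lies in $\operatorname{int}B\setminus S$. For each available ball, choose a countable uniformly dense set of balanced bumps supported in it. List all of them as $\nu_1,\nu_2,\dots$, rescaled so that $\sum_m\nu_m$ converges absolutely in every $C^l$ and is as small as required. Put

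$$\rho_\tau=\rho+\sum_m\tau_m\nu_m,\qquad\tau\in[0,1]^{\mathbb N},$$

and give the parameters the product Lebesgue measure.

Fix a start $y^0$ and a labeled saddle $y^*(\tau)$. By Fubini's theorem, it suffices to show that $y^t\to y^*$ only for a null set of $\tau$. We use the following criterion. A Borel set of parameters is null if each of its points is isolated in it along some coordinate line. Indeed, the points isolated in direction $m$ form a coanalytic, hence measurable, set with countable sections in that direction.

*Coincident faces.* Fix a face $F$ of the saddle and a time $t$. Let $\mathcal A_{F,t}$ be the set of $\tau$ for which $t$ is the first time that $\Sigma(y^t)$ contains a nonempty relatively open piece of $F\setminus S$.

For such $\tau$, choose an available ball that lies in the two cells adjacent to $F$, has interior meeting $F$, and misses $\Sigma(y^0),\dots,\Sigma(y^{t-1})$. Its bumps do not change $y^0,\dots,y^t$. Their transfers span $\mathbb R^{n+1}$. By (ii) with $F'=F$, one of them moves the hyperplane of $F$ with nonzero velocity. At nearby points of that coordinate line, this hyperplane differs from every bisector of $y^t$. So $\mathcal A_{F,t}$ is null.

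*The remaining parameters.* Suppose that $\tau$ lies in none of these sets and that $y^t\to y^*$. Let $\Lambda>1$ be the largest eigenvalue of $DT(y^*)$, with eigenvector $\xi$. Then $\langle\xi,(M-H)\xi\rangle>0$. By (2), the affine function $x\mapsto\langle\ell_x,\xi\rangle$ is nonzero on some face $F$. After changing the sign of $\xi$, it is positive at a regular point $x\in F\setminus S$.

Two orbits that remain in a small neighborhood of the hyperbolic point $y^*$ satisfy

$$|y^{t+l}-\tilde y^{t+l}|\le C\vartheta^l\,|y^t-\tilde y^t|\qquad\text{for some }\vartheta<1. \tag{7}$$

Their difference cannot enter the unstable cone, where it would grow, and outside that cone it contracts. Invertibility of $T$ is not needed. In particular $y^t\to y^*$ exponentially, so

$$\sum_t\|DT(y^t)-DT(y^*)\|<\infty. \tag{8}$$

Let $\Pi_t$ be the bisector at time $t$ of the two sites that define $F$, and let $\Pi_*$ be its limit. Take a small ball $D$ about $x$, disjoint from $S$, and a large time $t_0$. For $t\ge t_0$ we have $\Sigma(y^t)\cap D=\Pi_t\cap D$. Also $\Pi_t\ne\Pi_*$, because $\tau$ lies in no $\mathcal A_{F,t}$. So the $\Pi_t$ take infinitely many values.

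Choose one such value $\Pi$ that is not a bisector of any of $y^0,\dots,y^{t_0-1}$. Those early bisectors, together with $\Pi_*$ and the hyperplanes $\Pi_t\ne\Pi$, form a closed set. It meets $\Pi$ in a null set. Hence some available ball $D'\subset D$ misses this closed set and has interior meeting $\Pi$.

Differentiate the orbit in the direction of a balanced bump in $D'$ with transfer $(1,x)$ across $\Pi$. The derivative satisfies

$$v_0=0,\qquad v_{t+1}=DT(y^t)v_t+f_t .$$

Here $f_t=0$, except at the finitely many times $t\ge t_0$ with $\Pi_t=\Pi$. At those times $f_t=M^{-1}\ell_x+o(1)$ as $t_0\to\infty$, where $M$ and $\ell_x$ are evaluated at $y^*$.

The operator $DT(y^*)$ is self-adjoint with norm $\Lambda$ for the inner product defined by $M$. So (8) gives, at those times and uniformly in $N>t$,

$$\Lambda^{-(N-t-1)}\big\langle M\xi,\ DT(y^{N-1})\cdots DT(y^{t+1})f_t\big\rangle=\langle\ell_x,\xi\rangle+o(1).$$

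For large $t_0$ all these terms are bounded below by a positive constant. Hence $v_N$ is unbounded. The sequence $(v_t)$ depends linearly on the transfer, so it is also unbounded for some listed bump $\nu_m$ in $D'$.

Along the $m$th coordinate line, $T$ does not change near $y^*$, and $E$ changes there only by a constant. Choose a small ball about $y^*$ and a surrounding annulus that one step from the ball cannot jump over. A step from the annulus lowers $E$ by at least some $c>0$. Fix a time $t_1$ at which $y^{t_1}$ is inside the ball and $E(y^{t_1})<E(y^*)+c$. The same holds for nearby parameters on the line.

If the orbit for such a parameter converges to $y^*$, it cannot enter the annulus after $t_1$. So (7) applies to it from time $t_1$ on. If these parameters accumulated at $\tau$, their difference quotients would bound $(v_t)$. Therefore $\tau$ is isolated along this line, and the criterion applies. □

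## 5 Orbits crossing infinitely many obstacles

Put $L=64(1+A(7))$. Fix a smooth $Q\ge0$ with compact support in $(-5,-4)\cup(2,3)$, such that $Q\ge L$ on $[-4.6,-4.4]\cup[2.4,2.6]$. Define

$$\varphi(\zeta,\sigma)=A(\zeta)+Q(\zeta)\big(\sigma-\tfrac12\big)^2+Q(-\zeta)\big(\sigma+\tfrac12\big)^2 .$$

This function is nonnegative, even, and quadratic in $\sigma$. It vanishes exactly on the strip $|\zeta|\le1$. On each side of the strip it has two ridges, one with a pass at $\sigma=\frac12$ and one with a pass at $\sigma=-\frac12$.

Work in one box $U$, and put $b_0=0$ and $\delta_0=a$. Call a finite or infinite sequence $(b_j,\delta_j)$, with $\delta_j>0$, *nested* if

$$I_j:=[b_j-16\delta_j,\ b_j+16\delta_j]\subset\big(b_{j-1}-\tfrac12\delta_{j-1},\ b_{j-1}+\tfrac12\delta_{j-1}\big)\qquad(j\ge1).$$

Set $\sigma=s/a$ and $\zeta_j=u_n(b_j-z)/\delta_j$. For positive $\varepsilon_j$ consider

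$$e=|w|^2+d\,\Theta,\qquad\Theta=\varepsilon_0A(\sigma)+\varepsilon_0A(\zeta_0)+\sum_{j\ge1}\varepsilon_j\,\varphi(\zeta_j,\sigma). \tag{9}$$

With an empty sum this is (5), up to a constant. By Lemma 5(b), each further term is produced by $\varepsilon_j$ times a balanced bump. That bump changes the energy on the other boxes only by constants.

If the sum stops at $j$, the zero set of $e$ is the rectangle

$$P_j=\{w=0,\ |\sigma|\le1,\ |\zeta_j|\le1\}.$$

For an infinite sum it is the arc $\Gamma=\{w=0,\ |\sigma|\le1,\ z=\lim b_j\}$.

**Lemma 8 (No new critical points).** *Let $a$ be sufficiently small, depending only on $A$, $Q$ and the coordinates. For any nested sequence such that (9) converges in $C^1$, the critical points of $e$ in $U$ are exactly its zeros.*

*Proof.* Zeros are critical because $e\ge0$. Conversely, suppose that a critical point has $\Theta>0$. We construct a vector field $X$ in the variables $z,s$, with coefficients $O(a)$, such that $X\Theta\ge\frac12\gamma\Theta$ at this point. Here $\gamma\in(0,1)$ depends only on $A$ and $Q$. Criticality gives $X\Theta=-\Theta\,X\log d=O(a)\Theta$, a contradiction for small $a$.

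If $|\zeta_j|\le1$ for every $j$, take $X=s\partial_s$ and use (4). Otherwise let $j$ be the first index with $|\zeta_j|>1$. The terms containing $\zeta_i$ with $i<j$ vanish, together with their gradients. For $i>j$, nesting gives $|\zeta_i|>8$, so the $i$th term is $\varepsilon_iA(\zeta_i)$ near the point.

Near the point, the $j$th term is $\varepsilon_j[A(\zeta_j)+\tilde Q(\zeta_j)(\sigma-\sigma_0)^2]$. Here $\sigma_0=\pm\frac12$ and $\tilde Q(\zeta)=Q(\pm\zeta)$, except that $\tilde Q=0$ if $j=0$. Take

$$X=\gamma(z-b_j)\,\partial_z+(s-a\sigma_0)\,\partial_s .$$

For $i\ge j$ we have $|z-b_j|>\delta_j>2|b_i-b_j|$. Hence $X\zeta_i=\gamma_i\zeta_i$, with

$$\gamma_i=\gamma\,\frac{z-b_j}{z-b_i}+O(a)\in[\gamma/2,\,3\gamma].$$

By (4), $XA(\zeta_i)\ge\gamma A(\zeta_i)$. Also $XA(\sigma)=(\sigma-\sigma_0)A'(\sigma)\ge A(\sigma)$.

A nonnegative, smooth, compactly supported function satisfies $|\tilde Q'|\le C\tilde Q^{1/2}$. Since $|\sigma|\le3$, it follows that

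$$X\big[\tilde Q(\zeta_j)(\sigma-\sigma_0)^2\big]=(2\tilde Q+\gamma_j\zeta_j\tilde Q')(\sigma-\sigma_0)^2\ge\tilde Q\,(\sigma-\sigma_0)^2-C\gamma^2 .$$

The error $C\gamma^2$ is needed only on the support of $\tilde Q$, where $A(\zeta_j)\ge A(2)$. Choose $\gamma$ with $C\gamma\le A(2)/2$. Summing the terms gives $X\Theta\ge\frac12\gamma\Theta$.

Thus $\Theta=0$ at every critical point. Then $\nabla\Theta=0$, and so $w=0$. □

**Lemma 9 (Forced motion).** *Let $j\ge1$. Suppose that the energy on $U$ is a constant plus the function $e$ in (9), with the sum stopping at $j-1$.*

*(a) Every orbit with a cluster point in $P_{j-1}$ converges.*

*(b) Extend the nested sequence by $(b_j,\delta_j)$. Suppose that the orbit of $y^0$ converges to a point of $P_{j-1}$ with $z\notin I_j$. Add the $j$th term of (9) in every box, with a common coefficient $\varepsilon_j$. For all sufficiently small $\varepsilon_j>0$, the new orbit of $y^0$ visits $U$ at two times $t_2>t_1\ge j$ with*

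$$|s(y^{t_2})-s(y^{t_1})|>a/4 .$$

*Proof.* Constants may depend on the nested sequence and on $\varepsilon_0,\dots,\varepsilon_{j-1}$, but not on $\varepsilon_j$.

(a) Near $P_{j-1}$ we have $\Theta=\varepsilon_0A(\sigma)+\varepsilon_{j-1}A(\zeta_{j-1})$, and $(\zeta_{j-1},\sigma,w)$ are coordinates. Apply (4) to the larger term of $\Theta$. This gives $|\nabla e|\ge c\big(|w|+\Theta\log^2(1/\Theta)\big)-C\Theta$. Hence, for small $\theta>0$,

$$|\nabla e|\ge c\,e\log^2(1/e)\qquad\text{on }\{y\in U:\ 0<e<\theta\}. \tag{10}$$

As $\theta\to0$, the set $\{e<\theta\}$ shrinks to $P_{j-1}$, which consists of fixed points interior to $U$. Steps from this set are therefore uniformly small and end in $U$. Since the energy does not increase, the set is forward invariant.

By (1), a step $\Delta$ from $y$ satisfies

$$e(y)-e(y+\Delta)\ge c\,|\nabla e(y)|\,|\Delta|. \tag{11}$$

The function $\psi(e)=1/\log(1/e)$, with $\psi(0)=0$, is increasing and concave near zero. So (10) and (11) give

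$$|\Delta|\le C\big[\psi(e(y))-\psi(e(y+\Delta))\big]. \tag{12}$$

An orbit that enters $\{e<\theta\}$ thus has finite length.

(b) The new energy on $U$ is a constant plus $\tilde e=e+\varepsilon_jd\,\varphi(\zeta_j,\sigma)$, and $\tilde e\ge e$. As above, if $\theta$ and $\varepsilon_j$ are small, then $\{\tilde e<\theta\}$ is forward invariant for the new iteration. Each step from it changes $\zeta_j$ by less than $1/10$.

Suppose that $d_*\varepsilon_j\le e(y)<\theta$. By (10), $|\nabla e(y)|\ge c\,\varepsilon_j\log^2(1/\varepsilon_j)$. For small $\varepsilon_j$ this dominates the Lipschitz constant $O(\varepsilon_j)$ of $\tilde e-e$. The descent inequality for $\tilde e$ then implies (11) for the new step, with a smaller constant. So (12) also holds for that step.

Consequently, a run of consecutive iterates with $e\ge d_*\varepsilon_j$ has length at most $C\psi(\theta)$. Fix $\theta$ so small that such a run changes $\zeta_j$ by less than $\frac12$.

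At some time after $j$, the old orbit has $e<\theta$ and $z\notin I_j$. In particular $|\zeta_j|>8$ at that time. By continuity, for small $\varepsilon_j$ the new orbit has $\tilde e<\theta$ and $|\zeta_j|>8$ at the same time. By Lemma 8, its cluster points lie in $P_j$, where $|\zeta_j|\le1$. It must therefore cross the band $6\le|\zeta_j|\le7$.

By the choice of $\theta$, there is a time $t_1$ during this crossing at which $e<d_*\varepsilon_j$. Both ridges vanish in the band, so

$$\tilde e(y^{t_1})\le\varepsilon_jd_*\big(1+2A(7)\big).$$

After $t_1$ the orbit still has to cross both ridges on that side. Choose the one whose pass $\sigma_0=\pm\frac12$ is at distance at least $\frac12$ from $\sigma(y^{t_1})$. The steps are small, so at some time $t_2>t_1$ the coefficient of $(\sigma-\sigma_0)^2$ in $\varphi$ is at least $L$. If $|\sigma(y^{t_2})-\sigma(y^{t_1})|\le\frac14$, then

$$\tilde e(y^{t_2})\ge\varepsilon_j\,\frac{d_*}2\cdot\frac L{16}=\varepsilon_jd_*\big(2+2A(7)\big)>\tilde e(y^{t_1}).$$

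This contradicts the monotonicity of the energy. □

*Proof of Theorem 1.* Approximate $\rho_0$ in $L^r$ by a smooth positive density, and apply Lemma 3 and Proposition 6. We can then assume that every density in $\mathcal N$ is, after normalization, within $\varepsilon$ of $\rho_0$.

Choose $c_0>0$ so that any two points of a box whose values of $s$ differ by more than $a/4$ are more than $c_0$ apart. Say that an orbit *moves after time $j$* if $|y^{t_2}-y^{t_1}|>c_0$ for some $t_2>t_1\ge j$. This condition is invariant under relabeling. It is open jointly in the start and in the density, with the uniform norm.

Starting from $\rho^{(0)}=\rho_*$, we construct densities $\rho^{(j)}$ in the interior of $\mathcal N$. On each box, the energy of $\rho^{(j)}$ will be a constant plus (9), with the sum stopping at $j$. Stage $j$ has four steps.

1. Perturb $\rho^{(j-1)}$ by Lemma 7. Cluster sets are connected sets of fixed points. So by Lemmas 8 and 9(a), $\lambda$-almost every orbit now converges, up to relabeling, to a point of one of the rectangles $P_{j-1}$.

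2. In each box, the limiting values of $z$ push $\lambda$ forward to a finite measure on $\mathbb R$. Choose $b_j$ with $|b_j-b_{j-1}|<\frac12\delta_{j-1}$ that is not an atom of this measure. Then choose $\delta_j$ so small that the sequence is nested and the intervals $I_j$ carry total mass less than $2^{-j-2}$.

3. Add the $j$th term of (9) in each box. By Lemma 9(b) and dominated convergence, for all small $\varepsilon_j$ the starts that do not move after time $j$ have measure less than $2^{-j-1}$. Fix such an $\varepsilon_j$ and call the resulting density $\rho^{(j)}$.

4. Choose a compact set $C_j$ of starts that move after time $j$, whose complement has measure less than $2^{-j}$. By compactness, every start in $C_j$ keeps this property for all densities in some closed uniform ball about $\rho^{(j)}$.

Both perturbations at stage $j$ can be arbitrarily small in $C^j$. Make their total $C^j$ norm less than $2^{-j}$. Also make them so small that the density stays in the interior of $\mathcal N$ and of all the balls chosen at earlier stages.

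The densities then converge in $C^\infty$ to a density $\rho\in\mathcal N$. For this density, every start in $C_j$ moves after time $j$. By the Borel–Cantelli lemma, $\lambda$-almost every start lies in all but finitely many $C_j$. Its orbit is not a Cauchy sequence.

On each box, the energy of $\rho$ is a constant plus the infinite sum (9). By Lemma 8, the fixed points of $\rho$ are finitely many saddles and finitely many disjoint arcs $\Gamma$. These arcs consist of local minimizers. The cluster set of a nonconvergent orbit is compact, connected and has more than one point. It is therefore a subarc of positive length of some $\Gamma$. Normalizing $\rho$ finishes the proof. □

## 6 The thresholds in norm and dimension

With one site, the first iterate is already fixed. The hypotheses $r<\infty$ and $n\ge2$ of Theorem 1 are also necessary.

**Proposition 10.** *(a) Fix $n\ge2$ and $K\ge2$. Among smooth positive densities on $B$ there is a uniformly open and dense set for which every orbit with at most $K$ sites converges.*

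*(b) For $n=1$, every orbit of every smooth positive density on $B$ converges.*

Part (a) combines Lemma 3 with the familiar case of isolated fixed points. Part (b) is due to Wu [19]. We include a short proof by counting sign changes, the method used by Smillie [18] for tridiagonal differential equations.

*Proof.* (a) The densities satisfying Lemma 3(i) form an open dense set. For each of them, a cluster set is a connected subset of a finite set.

(b) Order the sites. A cell boundary is the midpoint of two consecutive sites, and a centroid is increasing in both endpoints of its cell. By the mean value theorem, $y^{t+2}-y^{t+1}$ is obtained from $y^{t+1}-y^t$ by applying two nonnegative bidiagonal matrices.

Such a matrix does not increase the number of sign changes of a vector. If it preserves that number and the image is nonzero, it also preserves the sign of the first nonzero entry [10, Ch. 5]. So $y_1^t$ is eventually monotone, and it converges. A fixed point is determined by its first site, since the centroid and midpoint equations then determine each boundary and each site in turn. Hence the cluster set is a single point. □

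The proof of Theorem 1 treats finitely many fixed points at once, which is why it needs the bound $K$. We do not know whether one smooth positive density can give almost-everywhere nonconvergence for all $k\ge2$ simultaneously.

## Authorship and verification

This paper was written by an AI system. Its proofs have not been formalized or independently reviewed.
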